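# Optimal Almost-Sure Rates for On-line Learning of Subgame-Perfect Equilibria in Zero-Sum and Cooperative Multistage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic fictitious play learns multistage games on-line: the strategies it plays are the ones that converge, and they converge in every state. We determine how fast any procedure of this kind can approach an exact equilibrium almost surely, when the error is the largest gain from a deviation in any state.

In a zero-sum game, let $D$ be the number of mistakes needed to reach the least accessible states. Set $\kappa=D+2$ if optimal play can mix in one of those states, and $\kappa=D+1$ otherwise. For any transition kernel, and $\pm1$ rewards with almost any means, a learner that converges in all zero-sum games cannot beat $n^{-1/\kappa+o(1)}$ after $n$ episodes. This holds for centralized learners. A decentralized actor-critic attains it, with game-dependent constants. Over games of horizon $H$, the threshold rate is $(\log\log n/n)^{1/(2H)}$.

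For $N$-player cooperative games of horizon $H$, a rate $\epsilon_n\downarrow0$ is attainable in all games if and only if $\sum_n\epsilon_n^{N(H-1)+1}=\infty$.

## 1 Introduction

In a board game such as Oshi-Zumo, many positions arise only after somebody has played badly. A subgame-perfect strategy must be correct in those positions too. An agent that learns by playing can study them only when mistakes are made, and it makes fewer mistakes as it improves. This paper measures the cost of that conflict.

We follow the agenda of Perolat, Piot and Pietquin [14]. They ask for on-line, decentralized learning of equilibria in zero-sum and cooperative multistage games. They do not assume that every strategy reaches every state. Their theorems give almost sure convergence in all states to a smoothed equilibrium, without a rate. Their experiments let the smoothing vanish in order to reach an exact equilibrium.

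The natural improvement would be convergence to an exact equilibrium at a fixed polynomial rate. Such rates are now known when every strategy reaches every state [3, 20]. We show that no fixed exponent is possible in multistage games, and we identify the exponent that replaces it.

Our first contribution is a lower bound for zero-sum games. It applies to almost every reward function on every transition structure, and to learners that see all actions and rewards. Its exponent $1/\kappa$ is given by a shortest-path computation and can be as small as $1/(2H)$.

Our second contribution is a decentralized actor-critic that attains this exponent without knowing $\kappa$, whenever the equilibrium is unique in each state. A simpler version attains the exponent $1/(D+2)$ in every zero-sum game. When $\kappa=D+2$, the upper and lower bounds differ by a factor that may diverge as slowly as we like.

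Our third contribution is an exact criterion for the rates attainable over cooperative games.

The lower bounds concern the strategies actually played, the error in the worst state, and almost sure convergence. They do not concern the error at the initial state alone, the expected error, or a fixed amount of smoothing. The upper bounds have game-dependent constants, and the agents know whether the game is zero-sum or cooperative.

Sec. 2 reviews earlier work and Sec. 3 gives the model. Sec. 4 states the zero-sum lower bounds and Sec. 5 the matching algorithm. Sec. 6 treats cooperative games. Sec. 7 gives examples and a consequence for the algorithm of [14].

## 2 Related Work

**Last-Iterate Rates in Markov Games:** Wei et al. [18] and Cai et al. [3] bound the same worst-state error as we do. They assume that all hitting times are bounded under all strategies. Under that assumption, Zhang [20] improves the exponent to $1/4$. Without it, Cai et al. obtain a weaker guarantee on visited states, and Sayin et al. [15] obtain approximate values. Our results show that guarantees with a fixed exponent cannot extend to all multistage games.

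**Matrix Games with Bandit Feedback:** Fiegel et al. [6, 7] show that $n^{-1/4}$ is, up to logarithms, the best rate for uncoupled players uniformly over matrices. They also attain it for the exploitability at the root of an extensive-form game. The rate $n^{-1/2}$ is known with observed actions [9], and with game-dependent constants when there is a unique, pure equilibrium [12]. None of these exponents depends on the horizon. The lower bound of [6] is uniform over games, so it does not conflict with our upper bounds.

**Vanishing Exploration:** The conflict between becoming greedy and exploring forever is classical [16]. The closest example we know is due to Al Marjani, Garivier and Proutiere [1]. On a single-agent chain of $S$ states, forced exploration at rate $t^{-\alpha}$ with $\alpha>1/(S-1)$ may visit the last state only finitely often. Rates $t^{-1/N}$ appear in the analysis of particular $N$-player learning rules [11]. These results concern given exploration schemes. Ours concern all learners and, in the zero-sum case, almost all games.

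**Borrowed Tools:** Counting mistakes along paths follows the idea of resistance in Young [19]. Iterated-logarithm lower bounds in sequential statistics go back to Farrell [5]. Lemma 3 is a standard change of measure. Our zero-sum actor is Korpelevich's extragradient method [13], analyzed through an error bound as in Tseng [17] and fed with batched estimates as in [18]. We add a bonus term to handle degenerate games. Our cooperative actor is best reply with inertia, as used by Arslan and Yüksel [2].

## 3 Background

**Multistage Game:** There are $N$ players, a finite set $S$ of states, an initial state $\tilde s$ and a terminal state $\Omega\notin S$. Player $i$ has a finite set $A^i$ of at least two actions. Given the state and the joint action, a reward vector in $[-1,1]^N$ and a next state are drawn from a fixed law. We write $r^i(s,\boldsymbol a)$ for the mean rewards and $p(s'|s,\boldsymbol a)$ for the kernel.

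A *path* is a sequence of states and joint actions whose transitions have positive probability. No path repeats a state, and every state lies on a path from $\tilde s$. The horizon $H$ is the largest number of states of $S$ on a path. Returns are undiscounted.

**Value Functions and Gap:** For a profile $\pi$ of Markov strategies, $v^i_\pi(s)$ is player $i$'s expected return from $s$. It is $Q^i_\pi(s,a)$ if that player's first action is $a$. The probability that an episode visits $s$ is $d_\pi(s)$. Define
$$\mathrm{gap}(\pi)=\max_{i,\,s,\,\tilde\pi^i}\big[v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\big].$$
The gap vanishes exactly at subgame-perfect Markov equilibria. Values, $Q$-functions and the gap are Lipschitz in $\pi$.

**On-line Learners:** Before episode $n$, a *learner* chooses a profile $\pi_n$ as a measurable function of a random seed and all past states, actions and rewards. The episode starts at $\tilde s$, and actions are drawn from $\pi_n$ with fresh independent randomness. We write
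$$\Gamma_n=\mathrm{gap}(\pi_n),\qquad \ell_n=\frac{\log\log n}{n}\quad(n\ge3).$$

A learner is *decentralized* if each player uses only the states, its own actions and rewards, and a private seed. It is *consistent* on a class of games if $\Gamma_n\to0$ almost surely in each of them. Constants in $O(\cdot)$ may depend on the game and on the sample path.

The algorithm of [14] is a decentralized learner in this sense. It changes the strategy at a state only after acting there, and that state does not recur within the episode.

**Zero-Sum Games:** Here $N=2$ and the rewards are opposite. Let $v^*$ be player 1's minimax value, and set
$$M_s(a,b)=r^1(s,a,b)+\sum_{s'\in S}p(s'|s,a,b)\,v^*(s').$$
A profile that is optimal in every $M_s$ has value $v^*$ and gap zero.

An action is *essential* at $s$ if some optimal strategy of $M_s$ uses it. Otherwise it is a *mistake*. An essential action earns the value against every optimal strategy of the opponent. By strict complementarity [8], $M_s$ has an optimal pair $(\bar x,\bar y)$ that uses every essential action, and against which every mistake is strictly suboptimal.

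A state is *pure* if each player has one essential action there, and *mixed* otherwise. The game is *regular* if every $M_s$ has a unique optimal pair.

**Depth:** The depth $D(s)$ is the least number of mistakes on a path from $\tilde s$ to $s$. The two players' mistakes are counted separately. Let $D=\max_sD(s)$, and
$$\kappa=\begin{cases}D+2&\text{if some state of depth $D$ is mixed,}\\ D+1&\text{otherwise.}\end{cases}$$
Since $D\le2(H-1)$, we have $\kappa\le2H$.

## 4 Lower Bounds in Zero-Sum Multistage Games

A small gap makes deep states rare.

**Lemma 1.** *In a zero-sum game there is a constant $C$ with the following property. Let $\pi$ have gap $\Gamma$, and let $x,y$ be its strategies at $s$. Then:*

1. *$(x^\top M_s)_b\ge v^*(s)-2\Gamma$ and $(M_sy)_a\le v^*(s)+2\Gamma$ for all $a,b$;*
2. *each mistake has probability at most $C\Gamma$;*
3. *$d_\pi(s)\le C\Gamma^{D(s)}$, with $0^0=1$.*

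The next two lemmas limit what can be learned from few visits.

**Lemma 2.** *Let $X_1,X_2,\dots$ be independent $\pm1$ variables with mean $\theta$. Let $W$ be independent of them, with a law that does not depend on $\theta$. Let $T_m$ be a measurable function of $(W,X_1,\dots,X_m)$. Then for almost every $\theta\in(-1,1)$, almost surely,*
$$\limsup_m\frac{|T_m-\theta|}{\sqrt{\ell_m}}\ge\sqrt{\frac{1-\theta^2}{2}}.$$

**Lemma 3.** *Let two games $\mathcal G,\mathcal G'$ differ only in the outcome laws when player 1 plays $a$ at $s$. Suppose each such law in $\mathcal G'$ is at least $q>0$ times the corresponding law in $\mathcal G$. Let $E$ be an event determined by $(\pi_n)$. Suppose that, with positive probability in $\mathcal G$, $E$ holds and $(s,a)$ is played finitely often. Then $E$ has positive probability in $\mathcal G'$.*

*Proofs.* See Appendix A. □

Fix the states, the actions and the kernel. For $r\in(-1,1)^{S\times A^1\times A^2}$, let $\mathcal G_r$ be the zero-sum game in which player 1 receives $\pm1$ with mean $r(s,a,b)$, independently of the transition. "Almost every $r$" refers to Lebesgue measure.

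**Theorem 1 (mixed states).** *Fix any learner, which may know the kernel. For almost every $r$, the game $\mathcal G_r$ is regular and, almost surely, every mixed state $s$ satisfies*
$$\limsup_n\ \Gamma_n\,\ell_n^{-1/(D(s)+2)}>0 .$$

The reason is that a gap $\Gamma$ allows about $n\Gamma^{D(s)}$ visits to $s$, while mixing to accuracy $\Gamma$ there takes about $\Gamma^{-2}$ visits. An exceptional set of rewards is unavoidable, since a learner could guess the game.

**Theorem 2 (pure states).** *Fix a learner that is consistent on the zero-sum games with given states, actions and horizon. In every such game, almost surely, every pure state $s$ satisfies*
$$\sum_n\Gamma_n^{D(s)+1}=\infty .$$

*Proofs.* See Appendix B. □

## 5 An Actor-Critic with the Optimal Exponent

The players know $S$ and a bound $A$ on both numbers of actions. They share a nondecreasing sequence $g_k\to\infty$ with $1\le g_k\le\sqrt k$. Set
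$$\beta=\frac1{2(|S|A+1)},\qquad \delta_k=\exp\Big(-\sum_{j\le k}\frac1{g_j}\Big),\qquad m_k=\big\lceil\delta_k^{-2}\log(k+1)\big\rceil .$$
There are two exploration levels,
$$\varepsilon_k^+=\delta_k,\qquad \varepsilon_k^-=\min(\delta_k,\,k^6\delta_k^2).$$
Let $\Pi$ be the Euclidean projection on the simplex. Positive parts are taken coordinatewise.

**Algorithm 1** (run by each player, from any strategy $z_1$)

> **Critic: a probe of the strategy $u$ in round $k$.**
> Choose $\varepsilon\in\{\varepsilon^-_k,\varepsilon^+_k\}$.
> Play whole episodes with $(1-\varepsilon)u+\varepsilon\cdot\text{uniform}$, until every state has been visited at least $m_k$ times in this probe.
> Return $\hat Q(s,a)$, the average of the player's own returns after playing $a$ at $s$ in this probe (zero if there are none).
>
> **Actor: for $k=1,2,\dots$**
> Probe $z_k$ to get $\hat Q$. In every state, set $w_k=\Pi\big[z_k+\beta\big(\hat Q+(1/k-z_k)_+\big)\big]$.
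> Probe $w_k$ to get $\hat Q'$. In every state, set $z_{k+1}=\Pi\big[z_k+\beta\big(\hat Q'+(1/k-w_k)_+\big)\big]$.

The *plain rule* always chooses $\varepsilon_k^+$. The *adaptive rule* chooses $\varepsilon_k^+$ in the first probe. Afterwards it chooses $\varepsilon_k^+$ exactly when $u$ randomizes at some state that was visited at most $km_k$ times in the previous probe. Both players see the states, so they agree on when a probe ends without communicating.

The bonus $(1/k-z)_+$ addresses the following difficulty. The critic is inaccurate on rarely played actions, and this matters if such an action is nearly a best response. For large $k$, the bonus leaves the value unchanged but steers the actors to a strictly complementary equilibrium. There, every action is either played often or clearly bad.

**Theorem 3.** *Let both players run Algorithm 1 with the same rule in a zero-sum multistage game. Almost surely:*

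1. *Under either rule, $\Gamma_n\to0$.*
2. *Under the plain rule, $\Gamma_n=O\big((g_n\ell_n)^{1/(D+2)}\big)$.*
3. *Under the adaptive rule, if the game is regular, then $\Gamma_n=O\big((g_n\ell_n)^{1/\kappa}\big)$ when $\kappa=D+2$, and $\Gamma_n=O\big((n^{-1}\log^{16}n)^{1/\kappa}\big)$ when $\kappa=D+1$.*

*Proof.* See Appendix C. □

Applying Theorem 1 or Theorem 2 to a state of depth $D$ gives the exact exponent.

**Corollary 1.** *Fix a kernel and a learner that is consistent on zero-sum games. For almost every $r$, almost surely in $\mathcal G_r$,*
$$\limsup_n\frac{\log\Gamma_n}{\log n}\ \ge\ -\frac1{\kappa(\mathcal G_r)} .$$
*Algorithm 1 with the adaptive rule is consistent and decentralized, and it attains equality for almost every $r$.*

So observing the opponent's actions does not improve the exponent. The loss comes from having to play the strategy that is evaluated. A centralized procedure could instead play uniformly and report an equilibrium of the empirical game. Its model, and hence its gap, would have error $O(\sqrt{\ell_n})$.

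## 6 Cooperative Multistage Games

In a cooperative game all players receive the same reward. Pure equilibria exist, so no mixture has to be estimated. However, a stage can require simultaneous mistakes by all $N$ players.

**Theorem 4.** *Let $K=N(H-1)+1$, and let $\epsilon_n\in(0,1]$ be nonincreasing with limit zero. The following are equivalent.*

1. *Some learner has $\Gamma_n=O(\epsilon_n)$ almost surely in every $N$-player cooperative game of horizon at most $H$.*
2. *Some decentralized learner has this property.*
3. *$\sum_n\epsilon_n^K=\infty$.*

*Proof.* See Appendix D. □

For example, $(n\log n)^{-1/K}$ is attainable and $(n\log^2n)^{-1/K}$ is not.

## 7 Examples

**A Two-Key Lock:** Take states $s_1,\dots,s_H$ and actions $\{0,1\}$. At $s_h$ with $h<H$, player 1's mean reward is $(b-a)/2$. The joint action $(1,1)$ leads to $s_{h+1}$, and any other ends the game. At $s_H$, the mean reward is $1/2$ if $a=b$ and $-1/2$ otherwise.

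All values are zero. Before $s_H$, action 1 is strictly dominated for both players. Thus $s_H$ is mixed and has depth $2H-2$, and both facts persist for all nearby rewards. Theorem 1 and part 2 of Theorem 3 give the following.

**Corollary 2.** *No learner has $\Gamma_n=o(\ell_n^{1/(2H)})$ with positive probability in every zero-sum game with horizon $H$, $H$ states and two actions per player. For any $g_n\to\infty$, a decentralized learner has $\Gamma_n=O((g_n\ell_n)^{1/(2H)})$ almost surely in every zero-sum game of horizon $H$.*

**Remark 1.** In [14] rewards are deterministic. The proof of Theorem 1 varies a single random reward, which here is an entry at $s_H$, and it uses uniqueness only at that state. This reward can be replaced by a chance move to one of two extra states that pay $+1$ or $-1$ whatever is played. The lower bound therefore holds in that model too, with $H$ decision stages and one payout stage.

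**Game Trees:** Large depth is common. Suppose each joint action leads to its own successor, all branches have length $H$, and each player has a mistake available in every non-final state. Then $D=2H-2$, so $\kappa\ge2H-1$.

**Actor-Critic Fictitious Play:** The experiments of [14] use actor steps of order $1/t$, where $t$ counts all transitions. With those steps, no choice of critic or temperature schedule gives a polynomial rate in the games described below.

**Proposition 1.** *Run the algorithm of [14] in a zero-sum game, from fully mixed strategies, with actor steps $\beta_t<1$ and $\beta_t=O(1/t)$. Allow any critic and any time-varying choice function. Suppose a mistake is available at a state $s$ with $D(s)\ge1$, and let $c>1/D(s)$. Then $\Gamma_n=O((\log n)^{-c})$ has probability zero.*

*Proof.* On that event, Lemma 1 gives $\sum_nd_{\pi_n}(s)/n<\infty$. By inequality (1) of Appendix A, the sum of $1/n$ over the episodes that visit $s$ is almost surely finite. Since $t\ge n$ in episode $n$, the product of $1-\beta_t$ over the visits to $s$ is positive. The probability of the mistake always stays above its initial value times this product. This contradicts part 2 of Lemma 1. □

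## 8 Conclusion

The on-line, all-state guarantee of [14] can be upgraded to exact equilibria and polynomial rates, but the exponent must decay with the horizon. It is $1/\kappa$ for almost every zero-sum game with $\pm1$ rewards. In the worst case it is $1/(2H)$ for zero-sum games and $1/(N(H-1)+1)$ for cooperative games.

Two questions remain open. Our optimal learners for the two classes are different, and we do not know whether one decentralized learner can be optimal for both without being told the class. We also do not know the best decentralized rate when the constants must be uniform over rewards.

## References

[1] A. Al Marjani, A. Garivier, A. Proutiere. Navigating to the best policy in Markov decision processes. NeurIPS, 2021.

[2] G. Arslan, S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Trans. Automatic Control*, 2017.

[3] Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. NeurIPS, 2023.

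[4] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[5] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[6] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.

[7] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

[8] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

[9] S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

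[11] Z. Hu, M. Zhu, P. Chen, P. Liu. On convergence rates of game theoretic reinforcement learning algorithms. arXiv:1612.04724.

[12] S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625.

[13] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[14] J. Perolat, B. Piot, O. Pietquin. Actor-critic fictitious play in simultaneous move multistage games. AISTATS, 2018.

[15] M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. NeurIPS, 2021.

[16] S. Singh, T. Jaakkola, M. L. Littman, C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 2000.

[17] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.

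[18] C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. COLT, 2021.

[19] H. P. Young. The evolution of conventions. *Econometrica*, 1993.

[20] Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

## A Proofs of the Lemmas

We use a conditional Borel–Cantelli inequality. Let $\xi_n\in[0,1]$ be determined by the end of episode $n$, and let $\bar\xi_n$ be its conditional mean at the start of that episode. Since $e^\xi\le1+2\xi$ on $[0,1]$, the process $\exp\sum_{j\le n}(\xi_j-2\bar\xi_j)$ is a nonnegative supermartingale. It is therefore almost surely bounded, so
$$\sum_{j\le n}\xi_j\le2\sum_{j\le n}\bar\xi_j+O(1).\tag{1}$$

**Proof of Lemma 1.** Player 1 can deviate to an optimal strategy, so $v^1_\pi(s)\ge v^*(s)-\Gamma$. Player 2 can play $b$ at $s$ and optimally afterwards, so $(x^\top M_s)_b\ge v^1_\pi(s)-\Gamma$. This proves the first inequality of part 1, and the second is symmetric.

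Averaging over $b\sim\bar y$ gives
$$\sum_ax_a\big(v^*(s)-(M_s\bar y)_a\big)\le2\Gamma .$$
Every bracket is nonnegative, and it is positive when $a$ is a mistake. This and the symmetric argument prove part 2.

Finally, $d_\pi(s)$ is a finite sum of path probabilities. Each has at least $D(s)$ factors that are probabilities of mistakes. This proves part 3. □

**Proof of Lemma 2.** Draw $\theta$ uniformly from $(-1,1)$. By Fubini's theorem it suffices to prove the claim almost surely under the joint law. Let $\mathcal F_m$ be generated by $W,X_1,\dots,X_m$.

The posterior of $(1+\theta)/2$ is a Beta law. Hence $\theta$ has posterior mean $\bar\theta_m=(X_1+\dots+X_m)/(m+2)$ and posterior variance at most $1/m$. Chebyshev's inequality gives
$$P\big(|\theta-\bar\theta_m|\le2/\sqrt m\ \big|\ \mathcal F_m\big)\ge3/4.\tag{2}$$

For rational $c>0$ and an integer $k\ge3$, let $E$ be the event that $|T_m-\theta|\le c\sqrt{\ell_m}$ for all $m\ge k$. Since $\theta=\lim\bar\theta_m$ almost surely, Lévy's zero-one law gives $P(E|\mathcal F_m)\to1_E$. So, almost surely on $E$ and for large $m$,
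$$P\big(|\theta-T_m|\le c\sqrt{\ell_m}\ \big|\ \mathcal F_m\big)>1/2.\tag{3}$$

The intervals for $\theta$ in (2) and (3) are $\mathcal F_m$-measurable, and their posterior masses add up to more than one. They must intersect. Hence $|T_m-\bar\theta_m|\le c\sqrt{\ell_m}+2/\sqrt m$, and on $E$ we obtain
$$\limsup_m|\bar\theta_m-\theta|/\sqrt{\ell_m}\le2c .$$
By the law of the iterated logarithm, the left side equals $\sqrt{2(1-\theta^2)}$ almost surely. Taking the countable union over $c$ and $k$ proves the lemma. □

**Proof of Lemma 3.** Simulate $\mathcal G'$ by tossing an independent coin of bias $q$ at each play of $(s,a)$. On heads use the law of $\mathcal G$, and on tails use the residual law.

Couple the two runs until the first tail. If the run in $\mathcal G$ plays $(s,a)$ at most $m$ times and the first $m$ coins are heads, the runs coincide. Thus
$$P_{\mathcal G'}(E)\ge q^m\,P_{\mathcal G}(E\text{ and at most }m\text{ plays}),$$
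and the right side is positive for some $m$. □

## B Proofs of the Zero-Sum Lower Bounds

### Proof of Theorem 1

*Regularity.* For any matrix $M$, the value of $M+u\mathbf 1^\top$ is $\max_x[x^\top u+\min_b(x^\top M)_b]$. This is convex in $u$, and every optimal $x$ is a subgradient. A convex function is differentiable almost everywhere, so the optimal $x$ is unique for almost every $u$. By Fubini's theorem and symmetry, almost every matrix has a unique optimal pair.

The continuation values in $M_s$ do not depend on $r(s,\cdot,\cdot)$, because no path returns to $s$. Given the other rewards, $M_s$ is therefore a translate of $r(s,\cdot,\cdot)$. So $\mathcal G_r$ is regular for almost every $r$.

In a regular game, *both* players have at least two essential actions at a mixed state. Indeed, suppose two rows and only one column were essential. Moving a little of the mass of $\bar x$ between the two rows would preserve optimality, since all other columns have slack. This contradicts uniqueness.

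*An estimator.* Fix a state $s$, rows $a\ne a'$ and a column $b$. Fix all coordinates of $r$ except $\theta=r(s,a,b)$. For a mixed action $y$, the difference $(M_sy)_a-(M_sy)_{a'}$ is affine in $\theta$ with slope $y_b$. Let $\phi(y)$ be its root, clipped to $[-1,1]$, and put $\phi(y)=0$ if $y_b=0$. The function $\phi$ does not depend on $\theta$, and for $y_b>0$,
$$|\phi(y)-\theta|\le\big|(M_sy)_a-(M_sy)_{a'}\big|/y_b.\tag{4}$$

Draw in advance the rewards $X_1,X_2,\dots$ for the successive plays of $(s,a,b)$. Let $W$ contain all other sources of randomness, and write $y_n=\pi_n^2(\cdot|s)$.

Run the learner on $W,X_1,\dots,X_m$. If it requests $X_{m+1}$, in an episode $n(m)$, set $T_m=\phi(y_{n(m)})$. If it never does, set $T_m=\limsup_n\phi(y_n)$. Lemma 2 applies to $T_m$. By Fubini's theorem, for almost every $r$, almost surely,
$$\limsup_m|T_m-\theta|^2/\ell_m>0\tag{5}$$
for each of the finitely many choices of $(s,a,a',b)$.

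*The contradiction.* Fix such an $r$ with $\mathcal G_r$ regular. Let $s$ be mixed, choose $a,a',b$ essential, and write $d=D(s)$. Work on the event that $\Gamma_n=o(\ell_n^{1/(d+2)})$.

By Lemma 1, every limit point of $y_n$ is optimal. So $y_n\to\bar y$, and $\bar y_b>0$. Every row earns at most $v^*(s)+2\Gamma_n$ against $y_n$, while $\bar x^\top M_sy_n\ge v^*(s)$. Hence every essential row earns $v^*(s)+O(\Gamma_n)$. By (4),
$$|\phi(y_n)-\theta|=O(\Gamma_n).$$

If $(s,a,b)$ is played finitely often, then $T_m=\theta$ for large $m$, which contradicts (5).

Otherwise $n(m)\to\infty$. With $n=n(m)$, Lemma 1 and (1) give
$$m=O\Big(1+\sum_{j\le n}\Gamma_j^d\Big)=O(B_n),\qquad B_n=n\,\ell_n^{d/(d+2)}.$$
The function $u/\log\log u$ is eventually increasing, and $\log\log B_n\sim\log\log n$. Therefore
$$1/\ell_m=O(B_n/\log\log n)=O\big(\ell_n^{-2/(d+2)}\big).$$
So $|T_m-\theta|^2/\ell_m=O\big(\Gamma_n^2\,\ell_n^{-2/(d+2)}\big)\to0$, which again contradicts (5). The event has probability zero. □

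### Proof of Theorem 2

Exchanging the players if necessary, assume $v^*(s)\le0$. Since $s$ is pure, player 1 has a mistake $a$ there.

Suppose $\sum_n\Gamma_n^{D(s)+1}<\infty$ with positive probability. By Lemma 1 and (1), almost surely on this event, $(s,a)$ is played finitely often and $\pi_n^1(a|s)\to0$.

Let $q=1/(2H+2)$, and define $\mathcal G'$ by changing the outcome after $(s,a)$. With probability $q$ it is drawn as before. Otherwise player 1 receives $1$, player 2 receives $-1$, and the game ends. By Lemma 3, $\pi^1_n(a|s)\to0$ with positive probability in $\mathcal G'$.

In the new matrix $M'_s$, each entry of row $a$ is at least $1-q-qH=1/2$. So the new value at $s$ is at least $1/2$. The other rows are unchanged, and they earn at most $0$ against $\bar y$. When $\pi_n^1(a|s)\to0$, part 1 of Lemma 1 therefore gives $\liminf\Gamma_n\ge1/4$ in $\mathcal G'$. This contradicts consistency. □

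## C Analysis of Algorithm 1

Note that $\delta_k\le\exp(-\sqrt k)$. For large $k$ we have $\varepsilon_k^-=k^6\delta_k^2$, and this sequence is decreasing. For each of $\varepsilon_k^+$, $\varepsilon_k^-$ and $m_k$, the ratio of consecutive terms tends to one.

### The critic

**Lemma 4.** *Almost surely, the following holds for both probes of every sufficiently late round $k$. Let $\pi$ be the profile played, and let $d_*=\min_sd_\pi(s)$. The probe lasts $O(m_k/d_*)$ episodes and visits each state $s$ a number of times of order $\Theta(m_kd_\pi(s)/d_*)$. Moreover,*
$$\big|\hat Q^i(s,a)-Q^i_\pi(s,a)\big|\le8H\,\delta_k\sqrt{\frac{d_*}{d_\pi(s)\,\pi^i(a|s)}}.\tag{6}$$

*Proof.* Condition on the past, and extend the probe to an infinite sequence of independent episodes. Let $T^-=\lfloor m_k/(4d_*)\rfloor$ and $T^+=\lceil4m_k/d_*\rceil$.

For each $(i,s,a)$, the number of plays in the first $T^\pm$ episodes is binomial. Its mean is at least a constant times $m_k\varepsilon_k^-$, hence at least a constant times $k^6$. By Chernoff's bound, all these counts are within a factor two of their means, except with a probability that is summable in $k$.

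On that event the probe ends between episodes $T^-$ and $T^+$. This gives its length and the visit counts. For large $k$ it also shows that $(i,s,a)$ is played at least
$$j_0=\frac{m_k\,d_\pi(s)\,\pi^i(a|s)}{16\,d_*}$$
times.

The returns after successive plays of $(i,s,a)$ are independent, lie in $[-H,H]$, and have mean $Q^i_\pi(s,a)$. Let $U_j$ be the centered sum of the first $j$ of them. By Hoeffding's lemma, $\exp\big(\pm tU_j/H^2-jt^2/(2H^2)\big)$ is a supermartingale. Ville's inequality gives
$$P\big(|U_j|\ge jt\text{ for some }j\ge j_0\big)\le2\exp\big(-j_0t^2/(2H^2)\big).$$
For $t=2H\sqrt{(\log k)/j_0}$ the bound is $2/k^2$, and $t$ is at most the right side of (6). The Borel–Cantelli lemma concludes the proof. □

### The actor in one state

Fix a state, with matrix $M$ and value $v$. Let $Z$ be the product of the two simplices, and let $\Pi$ now project on $Z$. For $z=(x,y)$ and $\rho\ge0$, put
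$$F(z)=(My,-M^\top x),\qquad F_\rho(z)=F(z)+(\rho-z)_+,\qquad R_\rho(z)=\Pi\big(z+\beta F_\rho(z)\big)-z.$$
The linear map $F$ is skew-symmetric. So $-F_\rho$ is monotone, with Lipschitz constant at most $HA+1\le1/(2\beta)$.

The equation $R_\rho(z)=0$ says that $\langle F_\rho(z),z'-z\rangle\le0$ for all $z'\in Z$. Equivalently, each player uses only actions that maximize its own block of $F_\rho(z)$.

Define the *margin* $\mu(z)$ as the minimum of the following numbers:

- $z_c$, over the essential actions $c$ of both players;
- $v-(My)_a$, over the mistakes $a$ of player 1;
- $(M^\top x)_b-v$, over the mistakes $b$ of player 2.

The margin is concave and Lipschitz. Let $Z_\rho$ be the set of optimal pairs with margin at least $\rho$, so that $Z_0$ is the set of all optimal pairs. Write $\bar z=(\bar x,\bar y)$ and $\rho_0=\mu(\bar z)/2>0$.

**Lemma 5.** *For $0\le\rho\le\rho_0$, the zero set of $R_\rho$ is $Z_\rho$. There is a constant $C_0\ge1$, independent of $\rho$, such that $\mathrm{dist}(z,Z_\rho)\le C_0\|R_\rho(z)\|$ on $Z$.*

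*Proof.* The zero set of $R_0$ is $Z_0$, so let $\rho>0$. At a point of $Z_\rho$, essential actions earn the value and get no bonus. Mistakes are unused, and their bonus $\rho$ is at most their loss. So the point is a zero of $R_\rho$. In particular, $\bar z$ is a zero.

Conversely, let $z$ be a zero. Add the variational inequalities of $z$ and $\bar z$, and use skew-symmetry:
$$\sum_c\big((\rho-z_c)_+-(\rho-\bar z_c)_+\big)(z_c-\bar z_c)\ge0 .$$
Each term is nonpositive, so each is zero. Hence $(\rho-z_c)_+=(\rho-\bar z_c)_+$ for all $c$. This means that $z_c\ge\rho$ for essential actions and $z_c=0$ for mistakes.

All essential rows are then maximizers without a bonus, so they earn a common amount against $y$. That amount is $\bar x^\top My=v$, because $y$ uses only essential columns. Each mistake gets the bonus $\rho$, so it earns at most $v-\rho$. The same argument applies to columns. Thus $z\in Z_\rho$.

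For the error bound, note that $Z\times[0,\rho_0]$ is a finite union of polytopes on each of which $(z,\rho)\mapsto R_\rho(z)$ is affine. Hoffman's bound [10] says that if an affine map has a zero on a polytope, then on that polytope the distance to its zeros is at most a constant times its norm. On a piece with no zero, the norm is bounded below.

So for every $(z,\rho)$ there are $\rho'\in[0,\rho_0]$ and $z'\in Z_{\rho'}$ with
$$\|z-z'\|+|\rho-\rho'|\le C\|R_\rho(z)\|,$$
where $C$ is a constant. If $\rho'\ge\rho$, then $z'\in Z_\rho$. Otherwise put $t=(\rho-\rho')/\rho_0$. By concavity of the margin, $(1-t)z'+t\bar z\in Z_\rho$, and this point is within $2t$ of $z'$. □

**Lemma 6.** *Let $u_k>0$ satisfy $u_{k+1}/u_k\to1$. Suppose that*
$$w_k=\Pi\big(z_k+\beta F_{1/k}(z_k)+O(u_k)\big),\qquad z_{k+1}=\Pi\big(z_k+\beta F_{1/k}(w_k)+O(u_k)\big).$$
*Then $\mathrm{dist}(z_k,Z_{1/k})$, $\|w_k-z_k\|$ and $\|z_{k+1}-z_k\|$ are all $O(u_k)$.*

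*Proof.* Let $E_\rho(z)=\Pi\big(z+\beta F_\rho(z+R_\rho(z))\big)$ be the exact extragradient step. For a monotone $L$-Lipschitz operator and any solution $z^*$, Korpelevich's inequality ([13]; see also [4, Sec. 12.1]) states that
$$\|E_\rho(z)-z^*\|^2\le\|z-z^*\|^2-(1-\beta^2L^2)\|R_\rho(z)\|^2 .$$
Here $\beta L\le1/2$. By Lemma 5, for $\rho\le\rho_0$, the step multiplies the distance to $Z_\rho$ by at most $\lambda=(1-3/(4C_0^2))^{1/2}<1$.

Projections are nonexpansive, so $z_{k+1}=E_{1/k}(z_k)+O(u_k)$. Also $Z_{1/k}\subset Z_{1/(k+1)}$. For large $k$, the distance $h_k=\mathrm{dist}(z_k,Z_{1/k})$ therefore satisfies
$$h_{k+1}\le\lambda h_k+O(u_k).$$
Dividing by $u_{k+1}$ shows that $h_k/u_k$ is bounded.

The maps $R_\rho$ and $E_\rho-\mathrm{id}$ are uniformly Lipschitz and vanish on $Z_\rho$. This gives the other two bounds. □

### Proof of Theorem 3

We work on the almost sure event of Lemma 4.

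*Step 1: a coarse rate.* Whatever levels the players choose, each action has probability at least $\varepsilon_k^-/A$. By (6), all critic errors are $O(k^{-3})$. The exploration levels are also $O(k^{-3})$.

Put $u_k=k^{-3}$. We show by backward induction that Lemma 6 applies in every state. Suppose it applies in all descendants of $s$. In those states, the profile $\pi$ played in round $k$ is within $O(u_k)$ of a profile of optimal pairs. Hence $v^1_\pi(s')=v^*(s')+O(u_k)$ for every successor $s'$ of $s$.

The two critics at $s$ therefore equal $F(z_k(s))+O(u_k)$ in the first probe, and $F(w_k(s))+O(u_k)$ in the second. So Lemma 6 applies at $s$.

It follows that the gap in round $k$ is $O(k^{-3})$. This proves part 1.

*Step 2: the supports settle.* Fix a state. The increments of $z_k$ are $O(k^{-3})$, so $z_k$ has a limit $z_\infty\in Z_0$, with $\|z_k-z_\infty\|=O(k^{-2})$. Consequently
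$$\mu(z_\infty)\ge1/k-O(k^{-2}).$$
The right side is positive for large $k$, so $\mu(z_\infty)>0$.

The vectors projected in both actor updates converge to $z_\infty+\beta F(z_\infty)$. In player 1's block of this limit, essential coordinates are strictly above $\beta v$ and mistakes are strictly below. The projection of a vector $f$ on the simplex is $(f-\tau(f))_+$. The threshold $\tau$ is continuous, and it equals $\beta v$ at the limit.

Near the limit, the projection is therefore zero on mistakes and depends only on the essential coordinates. The same holds for player 2. For large $k$ we conclude:

- $z_k$ and $w_k$ use exactly the essential actions, with probabilities bounded away from zero.
- At a pure state, $z_k$ and $w_k$ are exactly optimal.
- Replacing the critic errors on mistakes by zero does not change the iterates.

*Step 3: the levels settle.* Consider a late probe in which both players use the same level $\varepsilon$. Mistakes then have probability $\Theta(\varepsilon)$, and essential actions have probability $\Theta(1)$. Summing over paths gives
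$$d_\pi(s)=\Theta(\varepsilon^{D(s)}),\qquad d_*=\Theta(\varepsilon^D).\tag{7}$$

Under the plain rule, the common level is always $\varepsilon_k^+$.

Now consider the adaptive rule in a regular game. By Step 2 and the regularity argument of Appendix B, each player's $z_k$ and $w_k$ eventually randomize exactly at the mixed states. Visit counts are public, so the players eventually choose the same level in every probe.

By Lemma 4 and (7), a state of depth $D$ then receives $O(m_k)$ visits per probe. Every other state receives at least a constant times $m_k\exp(\sqrt k)$ visits. The threshold $km_k$ separates the two cases. So the level is eventually always $\varepsilon_k^+$ if $\kappa=D+2$, and always $\varepsilon_k^-$ if $\kappa=D+1$.

Write $\varepsilon_k$ for the eventual common level.

*Step 4: the fine rate.* Consider an essential action at a mixed state $s$.

If $\varepsilon_k=\varepsilon_k^+$, then (6) bounds its critic error by $O(\delta_k)=O(\varepsilon_k)$.

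If $\varepsilon_k=\varepsilon_k^-$, then $D(s)\le D-1$. So (6) and (7) bound the error by $O(\delta_k\sqrt{\varepsilon_k})$, which is again $O(\varepsilon_k)$.

By Step 2, no other critic error affects the iterates. Repeat the induction of Step 1 with $u_k=\varepsilon_k$, using exact optimality at pure states. The gap in round $k$ is then $O(\varepsilon_k)$.

*Step 5: counting episodes.* Let episode $n$ belong to a late round $k$. Then $k\le n$ and $n\ge m_{k-1}\ge\exp(2\sqrt{k-1})$, so $k=O(\log^2n)$. By Lemma 4 and (7),
$$n=O\Big(\sum_{j\le k}m_j\,\varepsilon_j^{-D}\Big).$$

Suppose $\varepsilon_k=\delta_k$. For $j\le k$ we have $\delta_k/\delta_j\le\exp(-(k-j)/g_k)$. Summing the geometric series gives
$$n=O\big(g_k\,\delta_k^{-(D+2)}\log k\big).$$
Since $g_k\le g_n$ and $\log k=O(\log\log n)$, we get $\varepsilon_k=O\big((g_n\ell_n)^{1/(D+2)}\big)$.

Suppose $\varepsilon_k=k^6\delta_k^2$. Then $m_j=O(j^7/\varepsilon_j)$, so $n=O\big(k^8\varepsilon_k^{-(D+1)}\big)$. Hence $\varepsilon_k=O\big((n^{-1}\log^{16}n)^{1/(D+1)}\big)$.

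This proves parts 2 and 3. □

## D Proof of Theorem 4

Statement 2 clearly implies statement 1.

**Statement 1 implies statement 3.** Take states $s_1,\dots,s_H$ and actions $\{0,1\}$. At $s_h$ with $h<H$, the common reward is $-\frac1N\sum_ia^i$. Play moves to $s_{h+1}$ if all players choose 1, and ends otherwise. At $s_H$, the reward is $0$ if $a^1=0$, and $\pm1$ if $a^1=1$. This last reward has mean $-1/2$ in a game $\mathcal G$ and mean $1/2$ in a game $\mathcal G'$.

In $\mathcal G$, all values under all profiles are nonpositive. Playing 1 rather than 0 therefore costs at least $1/N$ before $s_H$, and it costs player 1 exactly $1/2$ at $s_H$. Hence
$$\pi_n^i(1|s_h)\le N\Gamma_n\quad(h<H),\qquad \pi_n^1(1|s_H)\le2\Gamma_n .$$
So the conditional probability that player 1 plays 1 at $s_H$ in episode $n$ is $O(\Gamma_n^K)$.

Suppose statement 1 holds and $\sum_n\epsilon_n^K<\infty$. By (1), this action is almost surely played finitely often in $\mathcal G$, and $\pi_n^1(1|s_H)\to0$. Lemma 3 applies with $q=1/3$, so the same limit has positive probability in $\mathcal G'$. But in $\mathcal G'$ we have $\Gamma_n\ge\pi_n^1(0|s_H)/2$. This contradicts statement 1.

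**Statement 3 implies statement 2.** Split the episodes into consecutive finite blocks $I_k$ with $\sum_{n\in I_k}\epsilon_n^K\ge k^3$. Define $\tau_k>0$ by
$$\tau_k^2=1/k+\max_{n\in I_k}\epsilon_n ,$$
so that $\tau_k\to0$.

During a block, player $i$ holds a pure strategy $\sigma^i$. In episode $n$ it plays $(1-\epsilon_n)\sigma^i+\epsilon_n\cdot\text{uniform}$. It averages its returns over the block into $\hat Q^i$. At the end of the block, it *flags* each state where
$$\max_a\hat Q^i(s,a)>\hat Q^i(s,\sigma^i(s))+\tau_k .$$
At each flagged state, independently and with probability $1/2$, it switches to a maximizer of $\hat Q^i(s,\cdot)$. This learner is decentralized.

*Accuracy.* Given the past, the episodes of a block are independent. Each $(i,s,a)$ is played in episode $n$ with probability at least $c\epsilon_n^K$, for a constant $c>0$. By Chernoff's bound, it is played at least $ck^3/2$ times, except with probability $\exp(-ck^3/8)$.

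Condition on the set of episodes in which it is played. The returns are independent, with means $Q^i_{\pi_n}(s,a)=Q^i_\sigma(s,a)+O(\epsilon_n)$. By Hoeffding's inequality, their average is within $1/k$ of its mean, except with probability $2\exp(-ck/(4H^2))$.

Call a block *accurate* if all estimates are within $C\tau_k^2$ of $Q_\sigma$, for a suitable game-dependent constant $C$. The conditional probability of an inaccurate block is bounded by a summable deterministic sequence. So almost surely only finitely many blocks are inaccurate.

*Absorption.* There are finitely many pure profiles, say $L$. Beyond a deterministic index, an accurate block therefore flags exactly the pairs $(i,s)$ where $\sigma^i(s)$ does not maximize $Q^i_\sigma(s,\cdot)$. Every switch then goes to a true maximizer. By backward induction, nothing is flagged exactly when $\mathrm{gap}(\sigma)=0$.

If $\sigma$ is not an equilibrium, then with conditional probability at least $2^{-N|S|-1}$ a late block is accurate and exactly one switch occurs. That switch raises the common value at its own state and lowers it nowhere. So it strictly raises $\sum_sv_\sigma(s)$.

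From any late block, an equilibrium is thus reached within $L$ blocks with probability bounded below. Almost surely, $\sigma$ is an equilibrium infinitely often. Once this happens after the last inaccurate block and beyond the deterministic index, $\sigma$ never changes again. Since the gap is Lipschitz, $\Gamma_n=O(\epsilon_n)$. □
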